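\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ins}{ins}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Optimal Rate of Prediction Instability in\\Machine Learning Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ensemble can reverse its choice between two labels when none of its models does, and Kedziora showed that no reasonable aggregator rules this out. We determine how often it must happen when the models are informative. Suppose that $m$ models report independently perturbed copies, at noise level $\sigma$, of the true scores of $k$ labels. We prove that every ranking aggregator that cuts the error of a single model by a large enough constant factor makes such reversals with probability at least of order $\min\{k\sigma^2/m,\ \sigma/\sqrt m\}$. The aggregator need not be symmetric, monotone, or of low influence. One-vs-one (Copeland) voting attains this rate for all $m$, $k$ and $\sigma$, and it attains the exact optimal constant on both sides of the crossover $k\asymp\sqrt m/\sigma$. With a fixed set of labels, hard voting, soft voting and the Borda count need quadratically more models to be equally stable. We also show that pairwise majority is asymptotically the most transitive of all accurate rules that never make such reversals.
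\end{abstract}

\section{Introduction}
\noindent Ensembles are used because many imperfect models can be combined into one accurate decision. Kedziora \cite{kedziora} used Arrow's theorem to show that this has a cost. An ensemble that ranks three or more labels coherently, respects unanimous agreement, and does more than copy one model must sometimes reverse its choice between two labels although no model has. That theorem produces an unstable pair of inputs, but it does not say whether a user will meet one in ten queries or in ten million. Nor can it guide the choice of an aggregator, since all of them fail. Kedziora closes by asking how the risk depends on the number of models and the amount of data, and suggests that the Borda count may be nearly stable in large ensembles.

Table \ref{tab} illustrates the issue. At each of three inputs, models 1 and 2 score label $a$ above label $b$, and model 3 disagrees.

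\begin{table}[htbp]
\caption{Scores for the labels $(a,b,c)$}\label{tab}
\centering
\begin{tabular}{ccccc}
Input & Model 1 & Model 2 & Model 3 & Average\\ \hline\hline
$x_1$ & $(.50,.30,.20)$ & $(.50,.30,.20)$ & $(.30,.50,.20)$ & $(.43,.37,.20)$\\
$x_2$ & $(.45,.35,.20)$ & $(.45,.35,.20)$ & $(.20,.70,.10)$ & $(.37,.47,.17)$\\
$x_3$ & $(.50,.30,.20)$ & $(.30,.20,.50)$ & $(.20,.50,.30)$ & $(.33,.33,.33)$
\end{tabular}
\end{table}

\noindent Averaging prefers $a$ at $x_1$ and $b$ at $x_2$. This reversal could be avoided by following the majority on each pair. At $x_3$, however, the majorities form a cycle, and any ranking must overrule one of them. The first kind of reversal needs two labels to be nearly tied, and the second needs three. One may therefore hope to do much better than averaging, and one may ask whether some cleverly designed or learned aggregator does better still.

In this paper we answer these questions in the standard model of true scores plus independent noise. We find the least instability of any accurate aggregator, up to constant factors, simultaneously in the number of models, the number of labels and the noise level. There are two regimes. We find the exact constant in each, and one simple procedure attains both.

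After a review of related work, Section II sets out the model. Section III gives the optimal rate and Section IV discusses its consequences. Section V gives the exact constants.

\subsection{Related Work}
\noindent Arrow's theorem \cite{arrow51} was applied to ensembles by Pennock et al.\ \cite{pennock} and by Kedziora \cite{kedziora}, whose axioms we use. Maskin \cite{maskin} characterizes the Borda count by a weakening of Arrow's independence axiom. We keep the axiom and measure how often it fails.

Quantitative versions of Arrow's theorem are due to Kalai \cite{kalai}, Mossel \cite{mossel} and Keller \cite{keller}. Filmus \cite{filmus} proves an analogue for the aggregation of classifications. Mossel, O'Donnell and Oleszkiewicz \cite{moo} show that majority is asymptotically the most transitive neutral rule on three alternatives among those with low influences. In these works the votes are uniformly random, which for an ensemble means that the models have learned nothing. Extensions cover other fixed product distributions \cite{mos} and certain interacting voters \cite{koehler}. Where there is a strong common signal, the known results are upper bounds showing that majority cycles are exponentially rare \cite{koehler,xia}.

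These results do not determine the rate in our setting. At a typical input an accurate aggregator is nearly constant, which is a case that the quantitative Arrow theorems exclude. Instability comes from a vanishing set of nearly tied inputs. The aggregator controls the location and width of that set, and accuracy does not force it to have low influences there.

We use several earlier ideas. Resampling with the votes on one pair held fixed, and rounding an aggregator to pairwise rules, come from Friedgut, Kalai, Keller and Nisan \cite{fkkn}. Writing a cycle probability in terms of pairwise correlations is the starting point of \cite{kalai}. We also use tensorization of maximal correlation \cite{witsenhausen}, Hoeffding's decomposition \cite{hoeffding}, the threshold decomposition of squared loss \cite{schervish}, and a bound on the number of acyclic orientations of a graph \cite{manber}.

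\section{Framework}
\noindent There are $m$ models and a set $Y$ of $k\ge3$ labels. At a given input, model $j$ assigns label $a$ the score $z_{j,a}$. An aggregator $C$ chooses, measurably in $z$, a nonempty subset $C(Y^*,z)$ of each nonempty $Y^*\subseteq Y$.

\subsection{Informative Models}
\noindent We describe the scores at a random input by the random utility model that goes back to Thurstone \cite{thurstone}:
\[
z_{j,a}=\theta_a+\sigma\xi_{j,a},\qquad 0<\sigma\le1 .
\]
The true scores $\theta_a$ have a bounded density $\mu$. The errors $\xi_{j,a}$ have a bounded density $\nu$ with finite fourth moment. All of these variables are independent.\footnote{The scores may be logits. An error shared by all models can be counted as part of $\theta$, and accuracy is then measured against the ranking of an infinite ensemble.} The models are correlated through $\theta$, and strongly so when $\sigma$ is small. Put
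\[
\Delta_{ab}=\theta_a-\theta_b,\qquad \mu_r=\int\mu^r,\qquad \nu_2=\int\nu^2,\qquad \tau=\frac{\sigma}{\nu_2\sqrt{12m}} .
\]
The number $\tau$ is the scale at which $m$ votes can resolve true scores. It is familiar as the standard error of the Hodges--Lehmann estimator \cite{hl}. The densities $\mu$ and $\nu$ are fixed throughout. Unless we say otherwise, constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on them.

\subsection{Aggregator Properties}
\noindent The \emph{votes} on a pair of labels are $v_{ab}=(\one\{z_{j,a}>z_{j,b}\})_{j\le m}$. On scores without ties, two of the axioms of \cite{kedziora} take the following form.

\begin{definition}
Call $C$ a \textbf{ranking aggregator} if for each $z$ there is a weak order on $Y$ whose maximal elements in each $Y^*$ are $C(Y^*,z)$. It \textbf{respects model choice reversal} if $C(\{a,b\},z)$ depends only on $v_{ab}$.
\end{definition}

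\noindent The first property is equivalent to insertion/deletion consistency \cite{arrow59}. We measure failures of the second by drawing an input, and then drawing another at which every model compares $a$ and $b$ as before.

\begin{definition}
Let $\{a,b\}$ be a uniformly random pair, and let $z,z'$ be conditionally independent copies of the scores given $v_{ab}$. The \textbf{instability} and \textbf{error} of $C$ are
\begin{align*}
\ins(C)&=\P\big(C(\{a,b\},z)\ne C(\{a,b\},z')\big),\\
\err(C)&=\P\big(C(\{a,b\},z)\ne\{\text{the label with the larger true score}\}\big).
\end{align*}
\end{definition}

\noindent Copying one model gives zero instability and error of order $\sigma$. Any lower bound must therefore assume that the ensemble improves on a single model. Our only assumption on a ranking aggregator will be that $\err(C)/\sigma$ is small.

\begin{definition}
\textbf{One-vs-one voting}, written $C^\star$, takes a majority vote on each pair and ranks labels by their number of wins. Labels with equally many wins are ordered so that each beats the next. If $m$ is even, the last model is ignored.
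\end{definition}

\noindent This is Copeland's rule, which is also the max-wins scheme for combining pairwise classifiers \cite{friedman}. The tie-breaking order exists because every tournament has a Hamiltonian path, and it can be found by inserting the labels one at a time.

\section{An Optimal Prediction Instability Theorem}
\noindent In this section we describe the two steps of the lower bound and then state the theorem. The proofs are in the appendix.

Let $C$ be a ranking aggregator. Breaking its ties according to model 1 increases neither its instability nor its error, so we assume that it outputs strict rankings. Let $f_{ab}$ indicate that $a$ is ranked above $b$, and put $F_{ab}=2f_{ab}-1$ and $g_{ab}=\E[f_{ab}\mid v_{ab}]$. Then $\ins(C)$ is the average over pairs of
\begin{equation}\label{eq:ins}
\ins_{ab}=2\E\,g_{ab}(1-g_{ab})=2\E(f_{ab}-g_{ab})^2=2\min_\gamma\E\big(f_{ab}-\gamma(v_{ab})\big)^2 .
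\end{equation}
A \emph{pairwise rule} is a function $G_{ab}\in\{\pm1\}$ of $v_{ab}$, with $G_{ba}=-G_{ab}$. The \emph{rounded rules} of $C$ take $G_{ab}$ to be a most likely value of $F_{ab}$ given $v_{ab}$. They satisfy
\begin{equation}\label{eq:round}
\P(F_{ab}\ne G_{ab})=\E\min\{g_{ab},1-g_{ab}\}\le\ins_{ab}.
\end{equation}

The first step shows that accurate pairwise rules must produce cycles, and locates those cycles. A rule may favor one label slightly, so the cycles need not occur at exact ties. A \emph{window} for a triple $\{a,b,c\}$ consists of a width $w>0$ and offsets $t=(t_{ab},t_{bc},t_{ca})$ with sum zero. We write $t_{ba}=-t_{ab}$, and $|t|$ for the largest absolute offset. The triple is \emph{in the window} if each of $\Delta_{ab},\Delta_{bc},\Delta_{ca}$ is within $2w$ of its offset.

\begin{lemma}\label{lem:cycle}
For every $\eps\in(0,1)$ there is $\delta>0$ such that the following holds for all $m$, $\sigma$ and $\ell\in(0,\delta]$. Suppose that each of the three pairwise rules on a triple has $\P(G_{ab}\ne\sgn\Delta_{ab})\le\delta^2\ell\sigma$. Then there is a window $(w,t)$ such that:
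\begin{enumerate}
\item $w\ge\tau/\eps$ and $|t|+2w\le\ell\sigma$;
\item each of the three pairs has $\int_{-w}^{w}\P(G_{ab}\ne\sgn x\mid\Delta_{ab}=t_{ab}+x)\,dx\le\eps w$;
\item the probability that the triple is in the window and the rules form a cycle is at least
$\max\{(1-\eps)\tfrac32\mu_3\tau^2,\ \delta^2w^2\}$.
\end{enumerate}
\end{lemma}

\noindent We find the window by repeatedly halving its width and recentering it until the rules begin to make errors there. Near a tie, one label's noise can explain only about a third of the variance of any function of the votes. The two labels in a pair explain about two thirds, and the remaining third produces cycles.

The second step converts cycles into instability. A ranking must contradict one comparison in every cycle, but one contradiction can break many cycles. We therefore thin the triples until they rarely overlap.

\begin{lemma}\label{lem:pack}
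Assign a window of width $w_Q$ to each triple $Q$ in some family. Let $P_Q$ be the probability that $Q$ is in its window and that the rounded rules of $C$ form a cycle on $Q$. For all sufficiently small $\eps>0$,
\[
\sum_Q\min\Big\{1,\frac{\eps}{kw_Q}\Big\}P_Q\le\Big(\frac12+O(\sqrt\eps)\Big)\binom k2\ins(C).
\]
\end{lemma}

\begin{theorem}[Optimal instability]\label{thm:rate}
There are constants $\eps_0,c_1,c_2>0$, depending only on $\mu$ and $\nu$, such that for all $m\ge1$, $k\ge3$ and $0<\sigma\le1$:
\begin{enumerate}
\item every ranking aggregator with $\err(C)\le\eps_0\sigma$ has $\ins(C)\ge c_1\min\{k\tau^2,\tau\}$;
\item one-vs-one voting has $\err(C^\star)\le c_2\tau$ and $\ins(C^\star)\le c_2\min\{k\tau^2,\tau\}$.
\end{enumerate}
In particular, once $m$ exceeds a constant, the infimum over ranking aggregators satisfies
\[
\inf\{\ins(C):\ \err(C)\le\eps_0\sigma\}\asymp\min\Big\{\frac{k\sigma^2}{m},\frac{\sigma}{\sqrt m}\Big\}.
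\]
\end{theorem}

\section{Implications and Discussion}

\subsection{Giving up accuracy does not buy stability}
\noindent One might expect a gradual tradeoff in which an ensemble becomes more stable as it uses less information. Theorem \ref{thm:rate} shows otherwise. One-vs-one voting has error of order $\sigma/\sqrt m$, which for Gaussian noise is the order of the Bayes error. Allowing the error to grow all the way to $\eps_0\sigma$ improves the attainable instability by at most a constant factor. The bound covers every way of ranking labels from their numerical scores, including stacked models and label-specific corrections.

\subsection{Familiar aggregators need quadratically more models}
\noindent Hard voting ranks labels by their number of first places. Soft voting ranks them by their average score, or average softmax probability. The Borda count ranks them by their average position.

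\begin{proposition}\label{prop:standard}
Fix $k\ge3$ and $\sigma$. Each of these aggregators has $\liminf_{m\to\infty}\sqrt m\,\ins(C)>0$.
\end{proposition}

\noindent To bring instability below a small level $\eta$, these procedures need at least of order $\eta^{-2}$ models, while one-vs-one voting needs order $\eta^{-1}$. This bears on the conjecture about the Borda count in \cite{kedziora}. If closeness to model choice reversal is measured by the frequency of violations, the Borda count misses the optimum by a factor of order at least $\sqrt m$.

\subsection{The cost of additional labels saturates}
\noindent A typical label has about $k\tau$ rivals that the votes cannot separate from it. While $k\tau$ is small, cycles are isolated and the optimal instability grows linearly in $k$. Once $k\tau$ is large, further labels do not change its order. Training data enter through $\sigma$. If a sample of size $n$ gives $\sigma\asymp n^{-1/2}$, the optimal rate is $\min\{k/(mn),\,1/\sqrt{mn}\}$.

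\section{Exact Asymptotics of Prediction Instability}
\noindent We now consider sequences of problems in which $m\to\infty$ while $k$ and $\sigma$ vary freely.

\begin{definition}
A sequence of aggregators is \textbf{effective} if $\err(C)/\sigma\to0$.
\end{definition}

\noindent This asks that the error be a vanishing fraction of that of one model, at no particular speed.

\begin{theorem}[One-vs-one voting is most stable]\label{thm:sharp}
Suppose that $m\to\infty$, and put
\[
I^\star=\begin{cases}(k-2)\,\mu_3\,\tau^2&\text{if }k\tau\to0,\\[1mm] \dfrac{2}{\sqrt\pi}\,\mu_2\,\tau&\text{if }k\tau\to\infty.\end{cases}
\]
In either case every effective sequence of ranking aggregators has $\ins(C)\ge(1-o(1))I^\star$. One-vs-one voting is effective and has $\ins(C^\star)=(1+o(1))I^\star$.
\end{theorem}

\noindent For standard normal $\mu$ and $\nu$ the two values are $(k-2)\sigma^2/(6\sqrt3\,m)$ and $\sigma/\sqrt{3\pi m}$.

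The first constant follows from Lemmas \ref{lem:cycle} and \ref{lem:pack}. The second needs another idea. The vote margin on a close pair is the sum of a term for each label and a term belonging to the pair. When every label has many close rivals, no ranking can correlate with the pair terms, whereas any accurate function of the votes must. This forces $f_{ab}$ away from $g_{ab}$ in \eqref{eq:ins}.

An ensemble could instead respect model choice reversal exactly and give up on ranking. The best such ensemble can also be identified.

\begin{theorem}[Majority is most transitive]\label{thm:dual}
Suppose that $m\to\infty$. For every effective sequence of aggregators that respect model choice reversal, the pairwise choices on a uniformly random triple are intransitive with probability at least $(1-o(1))\frac32\mu_3\tau^2$. Pairwise majority attains this value.
\end{theorem}

\section{Conclusion}
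\noindent Every accurate ranking ensemble in this model is unstable at a rate of at least $\min\{k\sigma^2/m,\sigma/\sqrt m\}$, up to constants. With few labels, almost all of the instability of the usual aggregators is avoidable in large ensembles. With few or many labels, one-vs-one voting is asymptotically as stable as any effective aggregator.

Some questions remain. When $k\tau$ has a finite positive limit we obtain the order of the optimum but not its constant. We have not estimated $\eps_0$. Our proofs use independence across labels, and our measure weights all pairs equally. It would be useful to treat dependent labels, and to find the corresponding law for reversals at the top of the ranking.

\section*{Appendix}
\noindent We use the following consequences of H\"older's inequality and the continuity of translation in $L^1$. The density of $\Delta_{ab}$ is continuous and takes its maximum $\mu_2$ at zero. The joint density of $(\Delta_{ab},\Delta_{bc})$ is continuous and takes its maximum $\mu_3$ at the origin. The distribution function $\Psi$ of the difference $\xi-\xi'$ of two errors is continuously differentiable, with $\Psi(0)=1/2$ and $\Psi'\le\Psi'(0)=\nu_2$. Given $\theta$, the entries of $v_{ab}$ are independent with mean $\Psi(\Delta_{ab}/\sigma)$.

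We write $\xi_a=(\xi_{j,a})_{j\le m}$. The variables $Z,Z'$ are independent standard normals with distribution function $\Phi$.

\subsection*{Cycles in one window}
\noindent Fix three pairwise rules and a window $(w,t)$. Let $u_a,u_b,u_c$ be independent with density $\omega(u)=(1-|u|)_+$ and distribution function $\Omega$, and put $U_a=\Omega(u_a)$. In the \emph{window experiment} the gaps are $\Delta_{ab}=t_{ab}+w(u_a-u_b)$ and the errors are as before. Define
\begin{align*}
S_{ab}&=\sgn(u_a-u_b),& e_{ab}(x)&=\P(G_{ab}\ne\sgn x\mid\Delta_{ab}=t_{ab}+wx),\\
\kappa(x)&=\int\big(\Omega(u)-\Omega(u-x)\big)\omega(u)\omega(u-x)\,du,&
R_{ab}&=\E\big[|U_a-U_b|\one\{G_{ab}\ne S_{ab}\}\big]=\int|\kappa|\,e_{ab},
\end{align*}
and let $R(w,t)=R_{ab}+R_{bc}+R_{ca}$. The function $\kappa$ is odd, positive on $(0,2)$ and zero on $[2,\infty)$. It is a difference of convolutions of compactly supported Lipschitz functions, so $\kappa'$ is Lipschitz. Also $\kappa'(0)=\int\omega^3=1/2$. Since $0\le e_{ab}\le1$,
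\begin{equation}\label{eq:small}
\int_{-2}^2e_{ab}\to0\quad\text{uniformly as }R_{ab}\to0 .
\end{equation}

\begin{lemma}\label{lem:window}
Suppose that $|t|+2w\le\delta\sigma$, that $R(w,t)\le\delta$, and that $t$ is a local minimizer of $R(w,\cdot)$. Then the probability of a cycle in the window experiment is at least $(\frac13-o(1))R(w,t)$, where $o(1)$ tends to zero with $\delta$ uniformly in $m$, $\sigma$, the window and the rules.
\end{lemma}

\begin{proof}
\textbf{Step 1: an identity.} The indicator of a cycle is $\frac14(1-\sum_aG_{ab}G_{ac})$, where $b,c$ denote the labels other than $a$. Put $D_{ab}=\E[G_{ab}-S_{ab}\mid u_a,\xi_a]$. Given $(u_a,\xi_a)$, the variables $G_{ab}$ and $G_{ac}$ are independent, and $S_{ab}$ has mean $2U_a-1$. Hence
\[
\E\,G_{ab}G_{ac}=\tfrac13+\E(2U_a-1)(D_{ab}+D_{ac})+\E D_{ab}D_{ac}.
\]
On summing over $a$, the two linear terms belonging to a pair $\{a,b\}$ add up to $2\E(U_a-U_b)(G_{ab}-S_{ab})=-4R_{ab}$. Therefore
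\begin{equation}\label{eq:identity}
\P(\text{cycle})=R-\tfrac14\sum_a\E D_{ab}D_{ac}.
\end{equation}
Write $\bar D_{ab}=\E[D_{ab}\mid u_a]$ and $\tilde D_{ab}=D_{ab}-\bar D_{ab}$, so that $\E D_{ab}D_{ac}=\E\bar D_{ab}\bar D_{ac}+\E\tilde D_{ab}\tilde D_{ac}$.

\textbf{Step 2: the fluctuating part.} Let $\eta$ be $\xi-\xi'$ clipped to $[-2\delta,2\delta]$. Let $\rho$ be the maximal correlation of $\eta$ and $\xi$, so that $\rho^2$ is the supremum of $\Var\E[q(\eta)\mid\xi]$ over $q(\eta)$ with mean zero and variance one. We claim that $\rho^2\le\frac13+o(1)$.

Split $q=q_0+q_1$, where $q_0=q(2\delta\sgn\eta)$. Each endpoint $\pm2\delta$ has probability $\frac12-O(\delta)$, so $\|q_0\|_2\le1+O(\delta)$ and $\|q_1\|_2=O(1)$. The variable $\E[\sgn\eta\mid\xi]$ is uniform on $[-1,1]$, so $\Var\E[q_0\mid\xi]=\frac13\Var q_0$. The function $q_1$ vanishes outside an event whose probability given $\xi$ is $O(\delta)$. By Cauchy--Schwarz, $\|\E[q_1\mid\xi]\|_2=O(\sqrt\delta)$. This proves the claim.

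Put $\hat D_{ab}=\E[G_{ab}-S_{ab}\mid u_a,\xi_a,\xi_b]$. Since $|\Delta_{ab}|\le\delta\sigma$, for fixed $u_a$ this is a function of the clipped differences $\eta_1,\dots,\eta_m$. For independent pairs of variables, the maximal correlation of the two vectors equals the largest maximal correlation of a pair \cite{witsenhausen}. Applying this to the pairs $(\eta_j,\xi_{j,a})$ gives $\E\tilde D_{ab}^2\le\rho^2\E\hat D_{ab}^2$.

Now fix $u_a,\xi_a,\xi_b$. Let $\alpha_+$ and $\alpha_-$ be the measures of the sets of $U_b$ above and below $U_a$ on which $G_{ab}\ne S_{ab}$. Then $\hat D_{ab}=2(\alpha_+-\alpha_-)$, and the integral of $|U_a-U_b|$ over these sets is at least $(\alpha_+^2+\alpha_-^2)/2$. Thus $\E\hat D_{ab}^2\le8R_{ab}$, and
\begin{equation}\label{eq:fluct}
\sum_a\E\tilde D_{ab}\tilde D_{ac}\le\tfrac12\sum_a\big(\E\tilde D_{ab}^2+\E\tilde D_{ac}^2\big)\le8\rho^2R .
\end{equation}

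\textbf{Step 3: the mean part.} Put $J_{ab}(x)=\E[G_{ab}\mid\Delta_{ab}=t_{ab}+wx]-\sgn x$ and $\beta_{ab}=2\int\kappa'J_{ab}$. Then $|J_{ab}|=2e_{ab}$ and $\beta_{ba}=-\beta_{ab}$. We have
\[
R_{ab}=\tfrac12\int|\kappa|-\tfrac12\int\kappa(x)\,\E[G_{ab}\mid\Delta_{ab}=t_{ab}+wx]\,dx .
\]
As $\kappa'$ is even, differentiation gives $\partial R_{ab}/\partial t_{ab}=\beta_{ab}/(4w)$. At a local minimum among offsets with sum zero we therefore have $\beta_{ab}=\beta_{bc}=\beta_{ca}$. Equivalently, $\beta_{ab}+\beta_{ac}=0$ for each $a$.

Let $r_{ab}=\bar D_{ab}-\beta_{ab}\omega(u_a)$. Then
\[
r_{ab}=\int_{-2}^2J_{ab}(x)\,r(u_a,x)\,dx,\qquad r(u,x)=\omega(u-x)-2\omega(u)\kappa'(x).
\]
We claim that $\E\,r(u_a,x)^2\lesssim|\kappa(x)|$. For $|x|\le1$ this follows from $|r(u,x)|\lesssim|x|\lesssim|\kappa(x)|$. For $|x|\ge1$ we bound the two terms separately. Every interval of length at least one in $[-1,1]$ has $\omega$-mass at least $\frac12$, so $\E\,\omega(u_a-x)^2\le\E\,\omega(u_a-x)\le2|\kappa(x)|$. Next, let $K$ bound both $|\kappa'|$ and its Lipschitz constant. For $x\ge1$ we have $0\le\kappa(x-\kappa'(x)/K)\le\kappa(x)-\kappa'(x)^2/(2K)$, and $x\le-1$ is symmetric. This proves the claim.

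By Minkowski's inequality, Cauchy--Schwarz and \eqref{eq:small},
\[
\E r_{ab}^2\lesssim\Big(\int e_{ab}|\kappa|^{1/2}\Big)^2\le R_{ab}\int_{-2}^2e_{ab}=o(R).
\]
Finally $\bar D_{ab}\bar D_{ac}\le\frac14(\bar D_{ab}+\bar D_{ac})^2=\frac14(r_{ab}+r_{ac})^2$. Together with \eqref{eq:identity} and \eqref{eq:fluct}, this gives $\P(\text{cycle})\ge(1-2\rho^2-o(1))R$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:cycle}.}
\begin{proof}
We take $\delta$ small. Here $o(1)$ tends to zero with $\delta$, uniformly in everything else.

\textbf{Step 1: narrow windows contain errors.} Suppose that $|t|+2w\le\delta\sigma$ and $w\le L\tau$, where $L\ge1$. For $0<x\le2$, the vote probabilities at the gaps $t_{ab}\pm wx$ lie in $[\frac14,\frac34]$ and differ by $O(L/\sqrt m)$. The two laws of $v_{ab}$ therefore have relative entropy $O(L^2)$. The two error probabilities of any test sum to at least $\frac12\exp(-\text{relative entropy})$. Applying this to $e_{ab}(x)+e_{ab}(-x)$ gives
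\begin{equation}\label{eq:narrow}
R(w,t)\ge\exp(-O(L^2)).
\end{equation}

\textbf{Step 2: choose the window.} We use two facts. First, $R(w/2,t)\lesssim R(w,t)$, because $|\kappa(2x)|\lesssim|\kappa(x)|$. Second, if $|t'-t|=w$ then
\begin{equation}\label{eq:barrier}
R(w,t)+R(w,t')\ge\int_0^1\min\{\kappa(x),\kappa(1-x)\}\,dx>0 .
\end{equation}
Indeed, some pair has its two offsets at distance $w$, and at any gap between them each value of the rule is an error for one of the two windows.

Put $w_i=2^{-i}\ell\sigma/4$ and $t^{-1}=0$. For $i=0,1,\dots$, let $t^i$ minimize $R(w_i,\cdot)$ on $\{|t-t^{i-1}|\le w_i\}$. Stop at the first $i$ with $R(w_i,t^i)>\delta$. All of these windows satisfy $|t^i|+2w_i\le\ell\sigma$, and \eqref{eq:narrow} with $L=1$ shows that the process stops.

The accuracy hypothesis gives $R(w_0,0)\lesssim\delta^2$, since the density of a gap is bounded below near zero. With the first fact, this shows that $R(w_i,t^{i-1})\lesssim\delta$ at every step taken. By \eqref{eq:barrier}, no $t^i$ lies on the boundary of its constraint set. Thus the final window $(w,t)$ has $\delta<R(w,t)\lesssim\delta$, and $t$ is a local minimizer. By \eqref{eq:narrow}, $\tau/w=o(1)$. This proves 1), and \eqref{eq:small} proves 2). Since $w\le\delta\sigma$, it also shows that $m\to\infty$ as $\delta\to0$.

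\textbf{Step 3: count the cycles.} In the window experiment the triple is always in the window, and $(\Delta_{ab},\Delta_{bc})$ has density at most $w^{-2}\int\omega^3=1/(2w^2)$. In the original model its density on the window is $(1-o(1))\mu_3$. The conditional probability of a cycle given the gaps is the same in both. By Lemma \ref{lem:window}, the probability in 3) is at least
\begin{equation}\label{eq:transfer}
(1-o(1))\tfrac23\mu_3w^2R(w,t).
\end{equation}
This exceeds $\delta^2w^2$ because $R>\delta$.

For the other bound, consider testing between the gaps $t_{ab}\pm s\tau$ from $v_{ab}$. By the Neyman--Pearson lemma the best test thresholds the number of votes. The central limit theorem then gives, uniformly for bounded $s>0$,
\[
e_{ab}(s\tau/w)+e_{ab}(-s\tau/w)\ge2\Phi(-s/\sqrt3)-o(1).
\]
Since $\kappa'(0)=\frac12$ and $\tau/w=o(1)$,
\[
R_{ab}\ge(1-o(1))\frac{\tau^2}{w^2}\int_0^\infty s\,\Phi(-s/\sqrt3)\,ds=(1-o(1))\frac{3\tau^2}{4w^2}.
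\]
Summing over the three pairs and substituting in \eqref{eq:transfer} proves 3).
\end{proof}

\subsection*{The optimal rate}
\noindent\textbf{Proof of Lemma \ref{lem:pack}.}
\begin{proof}
Mark each triple $Q$ of the family independently with probability $\lambda_Q=\min\{1,\eps/(kw_Q)\}$. Call it \emph{active} if it is marked and in its window. Given the true scores and errors of all labels but one in $Q$, it is active with probability at most $4w_Q\|\mu\|_\infty\lambda_Q=O(\eps/k)$.

Whether $Q$ is active and cyclic depends only on its mark and its own labels. Fewer than $3k$ other triples share a pair with it. So the expected number of active cyclic triples that share no pair with another active triple is at least $(1-O(\eps))\sum_Q\lambda_QP_Q$. Each such triple contains a pair with $F_{ab}\ne G_{ab}$, and these pairs are distinct.

Call a pair \emph{undecided} if $\min\{g_{ab},1-g_{ab}\}>\sqrt\eps$. By \eqref{eq:round} this has probability at most $\ins_{ab}/\sqrt\eps$. Given that a pair is undecided, it lies in $O(\eps)$ active triples in expectation. On the other hand, \eqref{eq:ins} shows that the probability that a pair is not undecided and has $F_{ab}\ne G_{ab}$ is at most $\ins_{ab}/(2-2\sqrt\eps)$. Hence the expected number of triples counted above is at most $(\frac12+O(\sqrt\eps))\sum\ins_{ab}$.
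\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:rate}.}
\begin{proof}
\textbf{Step 1: the lower bound.} Fix $\eps$ small enough for Lemma \ref{lem:pack}, take $\delta$ from Lemma \ref{lem:cycle}, and set $\ell=\delta$ and $\eps_0=\delta^3/12$. If $\ins(C)>\eps_0\sigma$ we are done, because $\sigma\gtrsim\tau$. Otherwise \eqref{eq:round} shows that the rounded rules have average error at most $\delta^3\sigma/6$. At most a sixth of them have error above $\delta^3\sigma$, so Lemma \ref{lem:cycle} applies to at least half of the triples. For each of these,
\[
\lambda_QP_Q\ge\delta^2\min\{w_Q^2,\ \eps w_Q/k\}\ge\delta^2\min\{\tau^2,\ \tau/k\}.
\]
Lemma \ref{lem:pack} now gives 1).

\textbf{Step 2: majority cycles.} In all upper bounds we may assume that $m$ is odd. Indeed, by \eqref{eq:ins} an ignored model cannot increase instability, and dropping it changes $\tau$ by a factor $1+O(1/m)$. Let $M_{ab}$ be the median over $j$ of $\sigma(\xi_{j,a}-\xi_{j,b})$. Then $a$ beats $b$ exactly when $\Delta_{ab}+M_{ab}>0$.

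There is $c_3>0$ such that
\begin{equation}\label{eq:psi}
4\Psi(y)(1-\Psi(y))\le(1+c_3y^2)^{-1}\quad\text{for all }y .
\end{equation}
This follows from $\Psi'(0)>0$ for small $|y|$, from Chebyshev's inequality for large $|y|$, and from monotonicity in between. Chernoff's bound gives $\P(|M_{ab}|>\sigma y)\le2(1+c_3y^2)^{-m/2}$. For $m\ge7$, integration yields
\begin{equation}\label{eq:moment}
\E M_{ab}^4\lesssim\tau^4 .
\end{equation}
For smaller $m$ this follows from the fourth moment of $\nu$. In particular, a majority errs with probability at most $\mu_2\E|M_{ab}|\lesssim\tau$.

Put $M_{abc}=M_{ab}+M_{bc}+M_{ca}$. The three margins $\Delta+M$ of a triple sum to $M_{abc}$, and the triple is cyclic when they have the same sign. Given the errors, this confines $(\Delta_{ab},\Delta_{bc})$ to a triangle of area $M_{abc}^2/2$, lying within $O(|M_{ab}|+|M_{bc}|+|M_{ca}|)$ of the origin. Thus
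\begin{equation}\label{eq:majcycle}
\P(\text{majority cycle on }\{a,b,c\})\le\tfrac12\mu_3\E M_{abc}^2\lesssim\tau^2 .
\end{equation}

\textbf{Step 3: the upper bound when $k\tau\le1$.} Let $n_a$ be the number of wins of $a$. If $a$ beats $b$ and this pair lies in no cyclic triple, then $a$ beats every label that $b$ beats, so $n_a>n_b$. By \eqref{eq:majcycle}, $C^\star$ overrules the majority on a given pair with probability $O(k\tau^2)$. Taking $\gamma$ to be the majority in \eqref{eq:ins} gives $\ins(C^\star)\lesssim k\tau^2$. Also $\err(C^\star)\lesssim\tau+k\tau^2\lesssim\tau$.

\textbf{Step 4: the upper bound when $k\tau\ge1$.} Let $\Pi$ be the distribution function of $\mu$. Condition on $\theta_a>\theta_b$, and put $u=\Pi(\theta_a)-\Pi(\theta_b)$. The number $n_{ab}$ of true scores between them is binomial with parameters $k-2$ and $u$. Let $n'$ count the majority errors on pairs joining $a$ or $b$ to a third label. Given all the $\xi$'s, the errors on the pairs $\{a,c\}$ are independent with probabilities at most $\|\mu\|_\infty|M_{ac}|$, and likewise for $b$. Hence $\E(n'+1)^2\lesssim k^2\tau^2$. Since $n_a-n_b\ge n_{ab}-n'-1$, comparing both $n_{ab}$ and $n'+1$ with $(k-2)u/2$ gives
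\begin{equation}\label{eq:tail}
\P(n_a\le n_b\mid\theta_a,\theta_b)\le e^{-(k-2)u/8}+O(\tau^2/u^2).
\end{equation}
The density of $u$ is at most 2. Integrating over $u>\tau$ gives $\err(C^\star)\lesssim\tau+1/k\lesssim\tau$. So $C^\star$ differs from the majority with probability $O(\tau)$, and \eqref{eq:ins} gives $\ins(C^\star)\lesssim\tau$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:standard}.}
\begin{proof}
Constants here may depend on $k$ and $\sigma$. Each procedure compares $a$ with $b$ by the sign of $\sum_jq_j$, where $q_j$ is the difference between the points that model $j$ gives them. Consider the event that $|\Delta_{ab}|\le\tau$ and all true scores are within a small fixed distance of each other. It has probability $\gtrsim\tau$ for large $m$.

Given $\theta$ in this event, the $q_j$ are independent and identically distributed with bounded third moments. Their mean vanishes by symmetry when $\Delta_{ab}=0$ and is Lipschitz in $\theta_a$, so it is $O(m^{-1/2})$. When all true scores are equal, $q_j$ has positive variance given either value of the $j$th vote. For hard voting and the Borda count this uses $k\ge3$. By continuity these variances are bounded below on our event.

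With conditional probability at least $3/4$, the number of votes for $a$ over $b$ is within $\sqrt m$ of its mean. Given $\theta$ and such a $v_{ab}$, the sum $\sum_jq_j$ has independent terms, mean $O(\sqrt m)$ and variance $\asymp m$. By the Berry--Esseen theorem it takes each sign with probability bounded below. Hence $\ins_{ab}\ge2\E\Var(f_{ab}\mid v_{ab},\theta)\gtrsim\tau$.
\end{proof}

\subsection*{The exact constants}
\noindent Let $\Lambda$ be the distribution function of $\nu$, and put $\zeta(y,y')=\sgn(y-y')-2\Lambda(y)+2\Lambda(y')$. The variable $\zeta(\xi,\xi')$ has mean zero given either argument. Its variance and its covariance with $\sgn(\xi-\xi')$ both equal $\frac13$. Define
\[
T_a=\sqrt{3/m}\sum_j\big(2\Lambda(\xi_{j,a})-1\big),\qquad H_{ab}=\sqrt{3/m}\sum_j\zeta(\xi_{j,a},\xi_{j,b}),\qquad\varphi=2\Phi-1 .
\]
The $T_a$ and the $H_{ab}=-H_{ba}$, taken over distinct labels and unordered pairs, are uncorrelated with variance one. Any fixed number of them converge jointly to independent standard normals. We first show that rankings cannot correlate with the $H_{ab}$ on a graph of large average degree.

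\begin{lemma}\label{lem:quasi}
For every $\eps>0$ there are $d_0$ and $m_0$ such that, for $m\ge m_0$, every $k$, and every set $\Gamma$ of pairs,
\[
\E\max_F\sum_{\{a,b\}\in\Gamma}F_{ab}\,\varphi(H_{ab})\le\eps|\Gamma|+d_0k,
\]
where the maximum is over strict rankings.
\end{lemma}

\begin{proof}
Choose an integer $d_0$ with $\log(2+4d_0)\le\eps^2d_0/4$. While at least $d_0k$ edges remain, remove the edges of a nonempty subgraph $(\mathcal V,\mathcal E)$ that is minimal subject to $|\mathcal E|\ge d_0|\mathcal V|$. The edges left at the end contribute at most $d_0k$. It suffices to bound the expected maximum on each removed subgraph by $\eps|\mathcal E|$.

By minimality $|\mathcal E|=d_0|\mathcal V|$, and every subgraph has average degree at most $2d_0$. So $\mathcal V$ can be ordered with each vertex having at most $2d_0$ earlier neighbors. An acyclic orientation is determined by its outdegrees, since two different orientations with equal outdegrees differ on a directed cycle. Rankings therefore induce at most $\prod_a(1+\deg a)\le(1+2d_0)^{|\mathcal V|}$ orientations.

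Suppose that $a$ has earlier neighbors $b_1,\dots,b_r$. For signs $s_1,\dots,s_r$ put
\[
\mathcal M=\E\Big[\exp\Big(\eps\sum_is_i\varphi(H_{ab_i})\Big)\ \Big|\ \xi_{b_1},\dots,\xi_{b_r}\Big].
\]
Express $\E\mathcal M^2$ using two independent copies of $\xi_a$. The central limit theorem shows that $\E\mathcal M$ tends to $(\E e^{\eps\varphi(Z)})^r\le e^{\eps^2r/2}$, and that $\Var\mathcal M\to0$. Call $a$ \emph{typical} if $\mathcal M\le2e^{\eps^2r/2}$ for all choices of signs. Since $r\le2d_0$, for large $m_0$ every vertex is typical with probability at least $1-\eps/4$. Edges whose later endpoint is not typical then contribute at most $\eps|\mathcal E|/4$ in expectation.

For a fixed orientation, let $\Sigma$ be the sum over the other edges. Typicality depends only on earlier vertices, so revealing the $\xi_a$ in order gives $\E e^{\eps\Sigma}\le2^{|\mathcal V|}e^{\eps^2|\mathcal E|/2}$. Summing over acyclic orientations and using Jensen's inequality,
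\[
\E\max\Sigma\le\eps^{-1}|\mathcal V|\log(2+4d_0)+\tfrac12\eps|\mathcal E|\le\tfrac34\eps|\mathcal E|.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of the lower bounds in Theorem \ref{thm:sharp}.}
\begin{proof}
We need only consider terms of the sequence with $\ins(C)\le I^\star\lesssim\tau$. Fix a small $\eps$, take $\delta$ from Lemma \ref{lem:cycle}, and set $\ell^2=(\err(C)+\ins(C)+\tau)/\sigma$. Then $\ell\to0$. By \eqref{eq:round} and Markov's inequality, Lemma \ref{lem:cycle} applies to the rounded rules on a fraction $1-o(1)$ of the triples. In this proof $o(1)$ refers to the sequence, with $\eps$ fixed, and constants in $O(\cdot)$ do not depend on $\eps$.

\textbf{Step 1: few labels.} For each of these triples,
\[
\lambda_QP_Q\ge\min\{(1-\eps)\tfrac32\mu_3\tau^2,\ \delta^2\tau/k\}.
\]
If $k\tau\to0$, the first term is eventually the smaller. Since $\binom k3/\binom k2=(k-2)/3$, Lemma \ref{lem:pack} gives $\ins(C)\ge(1-O(\sqrt\eps)-o(1))(k-2)\mu_3\tau^2$. Letting $\eps\to0$ settles this case. From now on $k\tau\to\infty$.

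\textbf{Step 2: most windows have width of order $\tau$.} Eventually $\lambda_Q=\eps/(kw_Q)$, and Lemma \ref{lem:pack} gives $\eps\delta^2\sum_Qw_Q\lesssim k^3\tau$. So there is $L=L(\eps)\ge1$ such that eventually a fraction at least $1-2\eps$ of all triples have a window with $w_Q\le L\tau$. At least the same fraction of pairs lie in such a triple. Call these pairs \emph{sharp}.

For each sharp pair choose one such window. Put
\[
W=w/\tau\in[1/\eps,L],\qquad s_{ab}=(\Delta_{ab}-t_{ab})/\tau,\qquad\chi(s)=(1-2|s|/W)_+,\qquad\chi_{ab}=\chi(s_{ab}).
\]

\textbf{Step 3: a pointwise inequality.} For $g\in[0,1]$ define $A(g,h)=g^2-2(g-\Phi(h))_+$. This function is 2-Lipschitz in $g$ and Lipschitz in $h$. It satisfies
\[
A(0,h)=0,\qquad A(1,h)=\varphi(h),\qquad \E A(g,Z)=0 .
\]
For $f\in\{0,1\}$ we have $(f-g)^2\ge A(g,h)-f\varphi(h)$. For $f=0$ this follows from $y_+\ge0$, and for $f=1$ from $y_+\ge y$. By \eqref{eq:ins},
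\begin{equation}\label{eq:dual}
\tfrac12\binom k2\ins(C)\ge\sum_{\text{sharp}}\E\,\chi_{ab}A(g_{ab},H_{ab})-\E\sum_{\text{sharp}}\chi_{ab}f_{ab}\varphi(H_{ab}).
\end{equation}

The variable $\varphi(H_{ab})$ has mean zero and is independent of $\theta$. So in the last term we may replace $f_{ab}$ by $F_{ab}/2$. Write $\chi_{ab}=\int_0^1\one\{\chi_{ab}>y\}\,dy$. The set of sharp pairs with $\chi_{ab}>y$ depends only on $\theta$ and has expected size $O(L\tau k^2)$. Apply Lemma \ref{lem:quasi} to this set, conditionally on $\theta$ and with $\eps/L$ in place of $\eps$. The last term of \eqref{eq:dual} is then at most
\begin{equation}\label{eq:last}
O(\eps\tau k^2)+d_0k=(O(\eps)+o(1))\tau k^2 .
\end{equation}

\textbf{Step 4: a Gaussian limit for one sharp pair.} Let $N$ be the number of votes for $a$ over $b$, and put $X=\sqrt{12/m}\,(N-m\Psi(t_{ab}/\sigma))$. Permuting the models preserves $H_{ab}$ and the law of the scores given $\theta$. So in $\E\chi_{ab}A(g_{ab},H_{ab})$ we may replace $A(g_{ab},H_{ab})$ by $\bar A(X,H_{ab})$, where $\bar A(x,h)$ is the average of $A(g_{ab}(v),h)$ over the vote vectors $v$ with $X=x$. For other real $x$ we use the nearest possible value of $X$.

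Condition on $s_{ab}=s$, where $|s|\le L$, and recall that $|t_{ab}|/\sigma\le\ell\to0$. By the de Moivre--Laplace theorem, $X$ obeys a local limit theorem with limit $\mathcal N(s,3)$. Given the votes, the terms $\zeta(\xi_{j,a},\xi_{j,b})$ are independent and bounded. Their two conditional means tend to $\pm\frac13$ and average to exactly zero under the vote probabilities. Their conditional variances tend to $\frac29$. By the Berry--Esseen theorem, $H_{ab}$ given $X=x$ is asymptotically $\mathcal N((x-s)/3,\,2/3)$, uniformly for bounded $x$.

These are the marginal and conditional laws of $(s+V,Z)$, where $V=Z+\sqrt2Z'$. The function $\bar A$ is bounded and Lipschitz in $h$, and the density of $s_{ab}$ on $[-L,L]$ is $(1+o(1))\mu_2\tau$. Hence, uniformly over sharp pairs,
\begin{equation}\label{eq:limit}
\E\,\chi_{ab}A(g_{ab},H_{ab})=\mu_2\tau\Big(\int\chi(s)\,\E\bar A(s+V,Z)\,ds+o(1)\Big).
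\end{equation}

\textbf{Step 5: evaluate the limit.} Write $\bar A(x,h)=\one\{x>0\}\varphi(h)+B(x,h)$. Since $\E\varphi(Z)=0$, the first part contributes
\[
\E\Big[\varphi(Z)\int_{-V}^0\chi(s)\,ds\Big]=\E[Z\varphi(Z)]+O(1/W)=\frac1{\sqrt\pi}+O(\eps)
\]
to the integral in \eqref{eq:limit}.

Let $\alpha(x)$ be the average of $|g_{ab}(v)-\one\{x>0\}|$ over the vectors used to define $\bar A(x,\cdot)$. Then $|B(x,h)|\le2\alpha(x)\le2$. Since $\E B(x,Z)=0$ for every $x$, the contribution of $B$ equals
\[
\int\E\big[B(x,Z)\big(\chi(x-V)-\chi(x)\big)\big]\,dx=O\Big(\frac1W\int_{-W}^W\alpha(x)\,dx+\frac1W\Big).
\]
For $|x|\le W$ we used that $\chi$ is $(2/W)$-Lipschitz. For $|x|>W$ we used that the integrand vanishes unless $|V|\ge|x|-W/2$.

It remains to bound $\alpha$. By Fubini's theorem and the local limit theorem,
\[
\int_{-W}^W\alpha\lesssim\int_{-W}^W\E\,\alpha(s+V)\,ds=\int_{-W}^W\E\big[|g_{ab}-\one\{X>0\}|\ \big|\ s_{ab}=s\big]\,ds+o(1).
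\]
The quantity inside the last expectation is at most
\[
\min\{g_{ab},1-g_{ab}\}+\one\{G_{ab}\ne\sgn s\}+\one\{\sgn X\ne\sgn s\}.
\]
The three terms contribute $O(\ins_{ab}/\tau)$ by \eqref{eq:round}, at most $\eps W$ by part 2) of Lemma \ref{lem:cycle}, and $O(1)$ by the normal limit. As $W\ge1/\eps$, equation \eqref{eq:limit} yields
\[
\E\,\chi_{ab}A(g_{ab},H_{ab})\ge\mu_2\tau\big(\pi^{-1/2}-O(\eps)-o(1)\big)-O(\eps)\ins_{ab}.
\]
Substitute this and \eqref{eq:last} in \eqref{eq:dual}. We obtain $\ins(C)\ge(2\pi^{-1/2}-O(\eps)-o(1))\mu_2\tau$, and we let $\eps\to0$.
\end{proof}

\noindent\textbf{Proof of the upper bounds in Theorem \ref{thm:sharp}.}
\begin{proof}
Effectiveness follows from Theorem \ref{thm:rate}. We use the Bahadur representation in the form proved by Ghosh \cite{ghosh}. If $\Psi(0)=\frac12$ and $\Psi'(0)>0$, the median of $m$ independent samples $\eta_j$ from $\Psi$ equals $\sum_j\sgn\eta_j/(2m\Psi'(0))+o_P(m^{-1/2})$. In our notation,
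\begin{equation}\label{eq:bahadur}
M_{ab}/\tau-(T_a-T_b+H_{ab})\to0
\end{equation}
in probability, and hence in $L^2$ by \eqref{eq:moment}. The $T$ terms cancel in $M_{abc}$, so \eqref{eq:majcycle} improves to
\begin{equation}\label{eq:majsharp}
\P(\text{majority cycle on }\{a,b,c\})\le(1+o(1))\tfrac32\mu_3\tau^2 .
\end{equation}

\textbf{Step 1: few labels.} As shown above, $C^\star$ overrules only pairs that lie in cyclic triples. Suppose that a cyclic triple shares no label with another cyclic triple. Every outside label then beats all three of its labels or none, since otherwise it would form a cycle with two of them. So the three labels have equally many wins. No outside label has that many wins, because its pairs with them lie in no cyclic triple. The tie-breaking path therefore overrules exactly one pair of this triple.

Now take two overlapping triples on $r\in\{4,5\}$ labels. If both are cyclic, all $r$ true scores lie within $O(\max|M|)$ of each other, where the maximum is over their pairs. By \eqref{eq:moment} this has probability $O(\tau^{r-1})$. The expected number of overruled pairs is thus at most
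\[
\binom k3\Big((1+o(1))\tfrac32\mu_3\tau^2+O(k\tau^3+k^2\tau^4)\Big).
\]
If $k\tau\to0$, taking $\gamma$ to be the majority in \eqref{eq:ins} gives $\ins(C^\star)\le(1+o(1))(k-2)\mu_3\tau^2$.

\textbf{Step 2: with many labels, $C^\star$ ranks by $\theta_a+\tau T_a$.} Suppose that $k\tau\to\infty$, and put $f^\circ_{ab}=\one\{\Delta_{ab}/\tau+T_a-T_b>0\}$. We claim that $\P(f_{ab}\ne f^\circ_{ab})=o(\tau)$.

Write $\theta_b=x$ and $\Pi(\theta_a)-\Pi(\theta_b)=s\tau$. The density of $(x,s)$ is at most $\tau\mu(x)$. The region $|s|>L$ contributes $O(1/k+\tau/L)$ to the probability that either comparison errs. For $f_{ab}$ this is \eqref{eq:tail}. For $f^\circ_{ab}$ it follows from Chebyshev's inequality and $|\Delta_{ab}|\ge|s|\tau/\|\mu\|_\infty$. By dominated convergence it suffices to show that the conditional probability of $f_{ab}\ne f^\circ_{ab}$ tends to zero for almost every fixed $(x,s)$.

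For $\mu$-almost every $x$ we have $\Pi'(x)=\mu(x)>0$, and then $\Delta_{ab}/\tau\to s/\mu(x)$. Now
\[
n_a-n_b=\pm1+\sum_{c\ne a,b}\big(\one\{\theta_c<\theta_a+M_{ac}\}-\one\{\theta_c<\theta_b+M_{bc}\}\big).
\]
Given also $\xi_a$ and $\xi_b$, the terms are independent and identically distributed. Their mean is
\[
\E\big[\Pi(\theta_a+M_{ac})-\Pi(\theta_b+M_{bc})\mid\xi_a,\xi_b\big]=\mu(x)\big(\Delta_{ab}+\tau(T_a-T_b)\big)+o_P(\tau).
\]
Here we used \eqref{eq:moment}, \eqref{eq:bahadur}, and the fact that $\Pi$ is Lipschitz and differentiable at $x$. The expected conditional variance of each term is $O_{x,s}(\tau)$. Since $k\tau\to\infty$,
\[
\frac{n_a-n_b}{(k-2)\tau}=\mu(x)\big(\Delta_{ab}/\tau+T_a-T_b\big)+o_P(1).
\]
The limiting law has no atom at zero, which proves the claim.

\textbf{Step 3: predict $f^\circ_{ab}$ from the votes.} Put $X=\sqrt{12/m}\,(N-m/2)$. Let $\gamma_L(x)$ equal $\Phi(x)$ for $|x|\le L$ and $\one\{x>0\}$ otherwise. By \eqref{eq:ins} and Step 2,
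\[
\ins_{ab}\le2\mu_2\tau\int\E\big[(f^\circ_{ab}-\gamma_L(X))^2\mid\Delta_{ab}=s\tau\big]\,ds+o(\tau).
\]
Given $\Delta_{ab}=s\tau$, the pair $(X,\,T_a-T_b)$ converges in law to $(s+\sqrt2Z'+Z,\,\sqrt2Z')$. By \eqref{eq:psi}, $\Var X/(\E X)^2\lesssim s^{-2}$. For large $m$ and $|s|\ge3L$ we have $|\E X|\ge2L$, so Chebyshev's inequality bounds the integrand by $O(s^{-2})$. By dominated convergence and a change of variables, the integral tends to
\[
\int\E\big(\one\{x>Z\}-\gamma_L(x)\big)^2dx .
\]
As $L\to\infty$ this tends to $\int\Phi(1-\Phi)=1/\sqrt\pi$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:dual}.}
\begin{proof}
Break pairwise ties according to model 1. This gives pairwise rules with no greater error. If the original choices on a triple are transitive, these rules do not form a cycle on it. Fix $\eps$ and put $\ell^2=(\err(C)+\tau)/\sigma$, so that $\ell\to0$. By Markov's inequality, Lemma \ref{lem:cycle} applies to a fraction $1-o(1)$ of the triples. Its part 3) gives the lower bound on letting $\eps\to0$. Pairwise majority has error $O(\tau)$, so it is effective, and it attains the bound by \eqref{eq:majsharp}.
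\end{proof}

\end{document}
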